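# Chord-Limited Functions and Polynomial-Time Path-Following Without the Barrier Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's Greedy Path-Following Method minimizes a linear objective over the domain of a self-concordant set-limited function in $O(\sqrt{\kappa_0})$ Newton steps per digit of accuracy. The constant $\kappa_0$ can be exponential in the bit size of the starting point. We weaken set-limitedness to a one-dimensional condition with a parameter $\mu\le\kappa_0$. This condition is unaffected by linear terms, and it admits self-concordant functions that are not self-concordant barriers for any parameter. Under it, the same method asymptotically needs $O(\sqrt\mu)$ steps per digit. A parameter-free modification obtains $L$ digits for any solvable problem in $\tilde O(\mu L+\mu^{3/2}L^{1/2})$ steps, where the starting point enters only through logarithms. If the initial level set is bounded and an unknown linear term makes the function $\varkappa$-set-limited, the bound is $O(\sqrt\mu L)+\tilde O(\sqrt\mu\,\varkappa)$. Finally, deterministic second-order methods may need $\Omega(\mu)$ oracle calls to halve the residual.

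**Keywords** Convex optimization · Interior-point methods · Self-concordant functions · Complexity bounds

**Mathematics Subject Classification** 90C25 · 90C51

## 1 Introduction

**Motivation** The classical analysis of interior-point methods [10] requires a self-concordant function $F$ whose gradient is bounded in the local norm. Nesterov [9] replaced the gradient bound by *set-limitedness*: $\langle\nabla F(x),y-x\rangle\le\varkappa$ on the feasible set. He also proposed a greedy method, which starts from any interior point $x_0$. By Theorems 3.1 and 3.2 of [9], it finds an $\epsilon$-solution in $O(\sqrt{\kappa_0}\,\Lambda)$ steps, where $\Lambda$ is logarithmic in $\kappa_0/\epsilon$ and
$$\kappa_0=2\varkappa+\langle\nabla F(x_0),x_0-x^*\rangle .$$

This result has three limitations. A self-concordant set-limited function is still a barrier, with parameter $\varkappa^2$. Adding a linear term to $F$ can make $\varkappa$ arbitrarily large, although it changes neither the local norms nor the greedy iterates. And $\kappa_0$ can grow like the inverse distance from $x_0$ to the boundary, so the bound is polynomial only for special starting points.

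We address all three. Our assumption bounds by $2\mu$ the change of slope of $F$ over the middle third of each chord. Let $L$ be the logarithm of the required reduction of the residual. For self-concordant functions satisfying this assumption, and problems that have a solution, we prove the following.

- The greedy method needs $O(\sqrt\mu\,\Lambda+\sqrt{\rho_0\Lambda})$ steps, where $\rho_0$ is the Bregman distance from $x_0$ to the midpoint of $[x_0,x^*]$. In the setting of [9], one can take $\mu\le\varkappa\le\kappa_0$, and $\rho_0\le\kappa_0/2$.
- A modified method needs $\tilde O(\mu L+\mu^{3/2}L^{1/2})$ steps, where $\tilde O$ hides a power of $\ln(e\mu(1+\rho_0))$. This is our main result.
- Suppose that the initial level set has radius $R$ in the local norm at $x_0$, and that $F$ plus some unknown linear function is $\varkappa$-set-limited. Then $O(\sqrt\mu\,[L+\varkappa\ln^4(e\varkappa R)])$ steps suffice.
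- Every deterministic second-order method needs $\Omega(\mu)$ oracle calls to halve the residual on some problem with $\rho_0=O(\mu^2)$.

The usual remedy for a bad start is to minimize $F$ first [8]; see [12] for a single-phase scheme for barriers. Dvurechensky and Nesterov [3] minimize a general self-concordant function in about $\sqrt{F(x_0)-\min F}$ steps. For a $\varkappa$-set-limited function on a bounded set, combining [3] with [9] gives $\sqrt\varkappa$ steps up to logarithms. When $\varkappa$ is close to $\mu$, that initial phase is cheaper than our additive term. However, its cost depends on the linear part of $F$, and our lower bound shows that no deterministic method attains $\tilde O(\sqrt\mu)$ on the whole class. The recent bounds for mirror descent in [2] assume exp-concavity of the barrier and contain the same gradient term as $\kappa_0$.

Several ingredients are known. The Newton step and its centering estimate come from [9]. Bounding the length of a path through the Cauchy–Schwarz inequality and the growth of $F$ goes back to [11], with a discrete version in [3]. Comparison with a point shifted inward from the solution is standard [5], [2, Sect. 3.2]. The dyadic argument in Theorem 2.1 comes from the theory of approximately convex functions [1], and Sect. 5 uses a resisting oracle in the manner of [7].

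**Contents** Section 2 defines chord-limited functions and proves a finiteness theorem for an averaging process. Section 3 gives the new rate of the greedy method. Section 4 combines the two into a polynomial-time method. Section 5 contains the lower bound.

**Notation and Generalities** Throughout, $Q$ is a closed convex set in a finite-dimensional space, and $F$ is a standard self-concordant function with $\operatorname{dom}F=\operatorname{int}Q\ne\emptyset$ and positive definite Hessian. The local norm $\langle\nabla^2F(x)h,h\rangle^{1/2}$ and its dual are denoted by $\|h\|_x$ and $\|g\|_x^*$. All constants in $O(\cdot)$ are absolute. Put
$$D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle,\qquad \omega(r)=r-\ln(1+r),\qquad \omega_*(r)=\omega(-r).$$

We use the following facts from [8, Sect. 4.1]. Let $x\in\operatorname{dom}F$ and $r=\|y-x\|_x$. Then
$$r\le1\ \Rightarrow\ y\in Q. \tag{1}$$
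If $y\in\operatorname{dom}F$, then
$$D(y,x)\ge\omega(r),\qquad \langle\nabla F(y)-\nabla F(x),y-x\rangle\ge\frac{r^2}{1+r}. \tag{2}$$
If $r<1$, then $y\in\operatorname{dom}F$ and
$$D(y,x)\le\omega_*(r),\qquad \|h\|_y\ge(1-r)\|h\|_x,\qquad \|\nabla F(y)-\nabla F(x)\|_x^*\le\frac r{1-r}. \tag{3}$$
Let $f$ be $F$ plus an affine function, and let $\lambda=\|\nabla f(x)\|_x^*$. Then
$$\omega(\lambda)\le f(x)-\inf f\le\omega_*(\lambda), \tag{4}$$
where the second inequality requires $\lambda<1$. In that case, one Newton step for $f$ replaces $\lambda$ by at most $(\lambda/(1-\lambda))^2$.

For $u\in Q$ and $z\in\operatorname{dom}F$, define $\rho(u,z)=D(\frac{u+z}2,z)$. This value is finite even for boundary points $u$. Since $r\le2\omega(r)+\frac12$, inequality (2) gives
$$\|u-z\|_z\le4\rho(u,z)+1. \tag{5}$$

## 2 Chord-Limited Functions

We study the problem
$$c_*=\min_{x\in Q}\langle c,x\rangle,\qquad c\neq0, \tag{6}$$
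and assume that it has a solution $x^*$. The residual is $\delta(x)=\langle c,x\rangle-c_*$. By (1), we have $\|c\|_x^*\le\delta(x)$.

Following [9], $F$ is *$\varkappa$-set-limited* if
$$\langle\nabla F(x),y-x\rangle\le\varkappa,\qquad x\in\operatorname{dom}F,\ y\in Q. \tag{7}$$
We take $\varkappa\ge1$. Every $\nu$-self-concordant barrier satisfies (7) with $\varkappa=\nu$ [8, Theorem 4.2.4].

**Definition 2.1** The function $F$ is *$\mu$-chord-limited*, where $\mu\ge1$, if
$$\langle\nabla F(y)-\nabla F(x),y-x\rangle\le2\mu \tag{8}$$
for all $x,y\in\operatorname{dom}F$ such that $2x-y\in Q$ and $2y-x\in Q$.

The following properties are immediate.

- Adding a linear function does not change $\mu$, and the parameters of a sum add up.
- A $\varkappa$-set-limited function is $\varkappa$-chord-limited: add (7) for the pairs $(x,2x-y)$ and $(y,2y-x)$.
- Suppose that $\|h\|_w^2\le\bar\nu$ whenever $w\pm h\in Q$. This is the $\bar\nu$-symmetry used for sampling in [4]. Integrating $\|y-x\|_w^2$ over $w\in[x,y]$ bounds the left-hand side of (8) by $\bar\nu$.

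The new class is not confined to barriers, even up to linear terms.

**Example 2.1** On $Q=[-1,1]\times[0,1]$, let
$$B(x,s)=-\ln(1-x^2)-\ln s-\ln(1-s),\qquad F=7B-x\ln s .$$
Let $|h|$ be the local norm of $B$, and put $p=h_s/s$, so that $h_x^2+p^2\le|h|^2$. The second and third derivatives of $-x\ln s$ along $h$ are $xp^2-2h_xp$ and $3h_xp^2-2xp^3$. Their absolute values are at most $2|h|^2$ and $5|h|^3$. Hence
$$5|h|^2\le F''[h]^2\le9|h|^2,\qquad |F'''[h]^3|\le19|h|^3\le2\,(F''[h]^2)^{3/2}.$$
Since $B$ is $4$-symmetric, $F$ is self-concordant and $18$-chord-limited. On the other hand, $\partial_xF(0,s)=-\ln s\to\infty$ as $s\to0$, while $(1,s)\in Q$. So no linear term makes $F$ set-limited, and none makes it a self-concordant barrier. □

From now on, $F$ is $\mu$-chord-limited.

**Lemma 2.1** *Let the segment $[v,u]\subseteq Q$ meet $\operatorname{dom}F$, and let $\phi(\tau)=F(v+\tau(u-v))$. For $0<\tau<1$,*
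$$\phi'(\tau)-\phi'(\tfrac13)\le\frac{4\mu}{1-\tau},\qquad \phi'(\tfrac23)-\phi'(\tau)\le\frac{4\mu}{\tau}. \tag{9}$$

*Proof* For $0<h\le\frac13$, condition (8) gives $\phi'(1-h)-\phi'(1-2h)\le2\mu/h$. Put $h=1-\tau$ in the first inequality of (9). For $h\ge\frac23$, its left-hand side is nonpositive. For $\frac13\le h\le\frac23$, it is at most $\phi'(\frac23)-\phi'(\frac13)\le6\mu\le4\mu/h$. For $h<\frac13$, the inequality for $2h$ implies the one for $h$, because $\frac{2\mu}h+\frac{4\mu}{2h}=\frac{4\mu}h$. This covers all $h$. Reversing the segment gives the second inequality. □

Consider minimizing $-\tau$ on this chord, starting from its midpoint. The deviated path of [9] is given by $\phi'(\tau)-\phi'(\frac12)=t$, so (9) bounds its residual by $4\mu/t$. Conversely, a bound $\kappa/t$ on all oriented chords, used at $\tau=\frac23$, gives (8) with $\mu=\kappa$. Thus (8) is necessary for a uniform estimate of the type [9, Theorem 3.1], even on these one-dimensional problems.

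**Lemma 2.2** *Let $u\in Q$ and $z,p,q\in\operatorname{dom}F$.*

1. *For $0<h\le1$, we have $D(u+h(z-u),z)\le6\rho(u,z)+4\mu\ln\frac1h$.*
2. *If $\eta>0$ and both $p+\eta(p-q)$ and $q+\eta(q-p)$ lie in $Q$, then $\frac{F(p)+F(q)}2-F(\frac{p+q}2)\le4\mu\ln(1+\frac1{2\eta})$.*
3. *If $0<\eta\le\frac12$ and $z+\eta(z-u)\in Q$, then $\rho(u,z)\le2\mu/\eta$.*

*Proof* 1. The function $\phi(\tau)=D(z+\tau(u-z),z)$ is convex and nonnegative, so $\phi'(\frac13)\le6\phi(\frac12)=6\rho(u,z)$. Integrate the first inequality of (9) over $[0,1-h]$.

2. On the extended segment, $p$ and $q$ have parameters $\tau_0=\frac\eta{1+2\eta}$ and $1-\tau_0$. Subtract a linear function so that $\phi'(\frac12)=0$. Then $\phi'(\frac13)\le0\le\phi'(\frac23)$. By (9), both $\phi(\tau_0)$ and $\phi(1-\tau_0)$ are at most $\phi(\frac12)+4\mu\ln\frac1{2\tau_0}$.

3. On the segment from $z+\eta(z-u)$ to $u$, the point $z$ has parameter $\tau_0=\frac\eta{1+\eta}\le\frac13$. The point $\frac{u+z}2$ has parameter $\frac{1+\tau_0}2\le\frac23$. Therefore $\rho(u,z)\le\frac{1-\tau_0}2[\phi'(\frac23)-\phi'(\tau_0)]\le2\mu/\eta$. □

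The next theorem replaces the search for an analytic center. It says that a running average can move toward distant feasible points only a limited number of times. Fix $x_0\in\operatorname{dom}F$ and $R\ge1$, and let $Q_R=\{u\in Q:\|u-x_0\|_{x_0}\le R\}$.

**Theorem 2.1** *Let $z_1=x_0$. Suppose that, for $1\le j<K$,*
$$z_{j+1}=z_j+\frac{u_j-z_j}{2(j+1)},\qquad u_j\in Q_R,\qquad \|u_j-z_j\|_{z_j}\le j,\qquad \rho(u_j,z_j)\ge\omega(j/2). \tag{10}$$
*Then $K=O(\mu\ln^2(e\mu R))$. Moreover, for $j\le K$ and $u\in Q_R$,*
$$z_j\in\tfrac1jx_0+(1-\tfrac1j)Q_R,\qquad \rho(u,z_j)\le4\mu jR. \tag{11}$$

*Proof* Put $y_1=x_0$ and $y_{j+1}=\frac12(z_j+u_j)$. Then $z_j=\frac1j\sum_{i\le j}y_i$ and all $y_i$ lie in $Q_R$, which gives the inclusion in (11). By (1), $z_j+h\in Q$ whenever $\|h\|_{x_0}\le1/j$. So Lemma 2.2(3) applies with $\eta=1/(2jR)$ and completes (11).

Since $\|z_{j+1}-z_j\|_{z_j}\le\frac12$, we have $D(z_{j+1},z_j)\le\omega_*(\frac12)<\frac15$. Also $\omega(j/2)\ge\frac25j-1$. Hence
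$$jF(z_j)+F(y_{j+1})-(j+1)F(z_{j+1})=D(y_{j+1},z_j)-(j+1)D(z_{j+1},z_j)\ge\frac{j-6}5 .$$
Let $m$ be the largest power of two not exceeding $K$. Summing over $j<m$ and dividing by $m$, we get
$$\frac1m\sum_{i=1}^mF(y_i)-F(z_m)\ge\frac{m-13}{10}. \tag{12}$$

The points $y_1,\dots,y_m$ belong to the convex set $P=\frac1{2m}x_0+(1-\frac1{2m})Q_R$. In the norm $\|\cdot\|_{x_0}$, the diameter of $P$ is at most $2R$, and $Q$ contains the ball of radius $\frac1{2m}$ around each point of $P$. So Lemma 2.2(2) applies to every pair in $P$, with $\eta=1/(4mR)$.

Split the points $y_i$ into pairs, replace each pair by its midpoint, and repeat. Each pass lowers the mean value of $F$ by at most $4\mu\ln(1+2mR)$. After $\log_2m$ passes, only $z_m$ remains. Comparing with (12),
$$m\le13+40\mu\log_2m\cdot\ln(1+2mR).$$
The right-hand side is $O(\mu\sqrt{mR})$, so $m=O(\mu^2R)$. Substituting this into the logarithms gives $m=O(\mu\ln^2(e\mu R))$. Finally, $K<2m$. □

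## 3 Rate of the Greedy Method

Fix the constants
$$\beta=\tfrac1{100},\qquad \gamma=\tfrac1{11}-\beta,\qquad a=10^{-3}.$$
Given an *anchor* $z\in\operatorname{dom}F$, call a pair $(x,t)\in\operatorname{dom}F\times\mathbb R$ *$z$-centered* if
$$\|\nabla F(x)-\nabla F(z)+tc\|_x^*\le\beta .$$
The *greedy step* from such a pair is
$$t_+=t+\frac\gamma{\|c\|_x^*},\qquad x_+=x-[\nabla^2F(x)]^{-1}\big(\nabla F(x)-\nabla F(z)+t_+c\big). \tag{13}$$
The method of [9], with this value of $\beta$, iterates (13) from $(x_0,0)$ with $z=x_0$.

**Lemma 3.1** *Let $(x,t)$ be $z$-centered. Then so is $(x_+,t_+)$, and this remains true if the increment of $t$ is shortened. For the full step,*
$$(t_+-t)\langle c,x-x_+\rangle\ge a, \tag{14}$$
$$D(x_+,z)\le2D(x,z)+1. \tag{15}$$
*If $t\ge0$, then $D(x_+,z)\ge D(x,z)$. If $t>0$ and $n$ full steps lead from $(x,t)$ to $(x',t')$, then*
$$an^2\le[D(x',z)-D(x,z)]\,\ln(t'/t). \tag{16}$$

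*Proof* Let $e=\nabla F(x)-\nabla F(z)+tc$. After the update of $t$, the Newton decrement is at most $\beta+\gamma=\frac1{11}$. After the Newton step, it is at most $\beta$. Further,
$$\langle c,x-x_+\rangle=\langle c,[\nabla^2F(x)]^{-1}e\rangle+\gamma\|c\|_x^*\ge(\gamma-\beta)\|c\|_x^*,$$
which gives (14). These two arguments are from [9]. They remain valid with any fixed linear form in place of $\nabla F(z)$.

The length $r=\|x_+-x\|_x$ lies in $[\gamma-\beta,\gamma+\beta]\subset[0.07,0.1]$, and
$$D(x_+,z)-D(x,z)=\langle\nabla F(x)-\nabla F(z),x_+-x\rangle+D(x_+,x).$$
By (4) with $f=D(\cdot,z)$, we have $\|\nabla F(x)-\nabla F(z)\|_x^*\le2D(x,z)+\frac12$. Together with (3), this proves (15).

On the above interval, $\omega(r)-\beta r\ge\frac{r^2}{2(1+r)}-\beta r\ge a$. So for $t\ge0$,
$$D(x_+,z)-D(x,z)\ge t\langle c,x-x_+\rangle-\beta r+\omega(r)\ge a\,\frac{t_+}{t_+-t}.$$
For $t>0$, we have $\frac{t_+-t}{t_+}\le\ln\frac{t_+}t$. Summation and the Cauchy–Schwarz inequality give (16). □

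**Lemma 3.2** *Let $(x,t)$ be $z$-centered with $t\ge0$, and let $\ell=\ln(1+t\|c\|_z^*)$. Then, for every $u\in Q$,*
$$t\langle c,x-u\rangle+D(x,z)\le10\rho(u,z)+4\mu\ell+2. \tag{17}$$

*Proof* Let $f=t\langle c,\cdot\rangle+D(\cdot,z)$, $h=e^{-\ell}$ and $w=u+h(z-u)$. By (4), $f(x)\le f(w)+1$. Hence the left-hand side of (17) is at most $th\langle c,z-u\rangle+D(w,z)+1$. The first term is at most $\|z-u\|_z$. Now apply (5) and Lemma 2.2(1). □

**Theorem 3.1** *Let $F$ be $\mu$-chord-limited, and let $(x_k,t_k)$ be generated by (13) from $(x_0,0)$ with $z=x_0$. Put $\rho_0=\rho(x^*,x_0)$ and $\ell_k=\ln(t_k/t_1)$. For $k\ge1$,*
$$\delta(x_k)\le\frac{10\rho_0+4\mu(1+\ell_k)}{t_k},\qquad \ell_k\ge\frac a{20}\min\Big\{\frac{(k-1)^2}{\rho_0+\mu},\ \frac{k-1}{\sqrt\mu}\Big\}. \tag{18}$$
*Consequently, the number of steps needed for $\delta(x_k)\le\epsilon$ is*
$$O\big(\sqrt\mu\,\Lambda+\sqrt{\rho_0\Lambda}\big),\qquad \Lambda=\ln\Big(e+\frac{(\rho_0+\mu)\|c\|_{x_0}^*}\epsilon\Big). \tag{19}$$

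*Proof* Since $t_1\|c\|_{x_0}^*=\gamma$, the value $\ell$ in (17) is at most $\ell_k+\gamma$. Taking $u=x^*$ gives
$$t_k\delta(x_k)+D(x_k,x_0)\le10\rho_0+4\mu(1+\ell_k).$$
This proves the first inequality in (18). With (16), it also gives $a(k-1)^2\le10(\rho_0+\mu)\ell_k+4\mu\ell_k^2$, and the second inequality follows. If $\delta(x_k)>\epsilon$, then $\gamma e^{\ell_k}\le10e^\Lambda(1+\ell_k)$. Hence $\ell_k=O(\Lambda)$, which yields (19). □

Let us compare this with [9]. If $F$ is $\varkappa$-set-limited, we can take $\mu\le\varkappa\le\kappa_0$. For $y=\frac12(x_0+x^*)$, we also have
$$\rho_0\le\langle\nabla F(y)-\nabla F(x_0),y-x_0\rangle=\langle\nabla F(y),x^*-y\rangle+\tfrac12\langle\nabla F(x_0),x_0-x^*\rangle\le\tfrac12\kappa_0 .$$
So (19) implies the complexity bound of [9] up to an absolute constant. In addition, its asymptotic rate does not depend on $x_0$.

For this method, the term $\sqrt{\rho_0}$ is unavoidable. Its path can stay close to the boundary, as is well known for affine-scaling trajectories [6].

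**Example 3.1** Let $F(x)=-\ln w$ with $w=1-|x|^2$ on the unit disc, so that $\mu=\varkappa=1$. Take $c=(1,0)$, and choose $x_0$ with $\nabla F(x_0)=(0,s)$ for a large $s$. Then $\delta(x_0)=1$ and $\rho_0=\Theta(s)$. We have $\frac2wI\preceq\nabla^2F(x)\preceq\frac4{w^2}I$. The second coordinate of the centering condition gives $s\le(2+2\beta)/w$. Hence each step has Euclidean length at most $s^{-1/2}$, and halving the residual takes at least $\frac12\sqrt s$ steps. □

## 4 Path-Following with a Moving Anchor

We now let the anchor follow the iterates by the rule (10). After each move of the anchor, we restore centering without changing the objective value.

> **Path-Following Method with a Moving Anchor** (20)
>
> **Initialization.** Choose $x_0\in\operatorname{int}Q$. Set $z_1=x=x_0$ and $t=0$.
>
> **Round $j\ge1$.**
>
> (a) While $\rho(x,z_j)<\omega(j/2)$, update $(x,t)$ by step (13) with $z=z_j$.
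>
> (b) Set $u_j=z_j+\min\{1,\ j/\|x-z_j\|_{z_j}\}\,(x-z_j)$ and $z_{j+1}=z_j+\dfrac{u_j-z_j}{2(j+1)}$.
>
> (c) Transfer $(x,t)$ to a $z_{j+1}$-centered pair with the same value $\langle c,x\rangle$.

The transfer works as follows. Write $z=z_j$, $z'=z_{j+1}$ and $g=\nabla F(z)-\nabla F(z')$. On the hyperplane $H=\{w:\langle c,w\rangle=\langle c,x\rangle\}$, consider
$$f_\tau=(1-\tau)D(\cdot,z)+\tau D(\cdot,z'),\qquad \nabla f_\tau=\nabla F-\nabla F(z)+\tau g .$$
For the restriction of $F$ to $H$, the dual norm of a form $s$ at $w$ equals $\min_{t'}\|s+t'c\|_w^*$. Thus the Newton decrement of $f_0|_H$ at $x$ is at most $\beta$.

Starting from $(x,0)$, we perform steps (13) within $H$, with $(g,\tau)$ in place of $(c,t)$. The last increment is shortened so as to stop at $\tau=1$. If $g$ is proportional to $c$, no step is needed. The final point, together with the minimizing $t'$, is a $z'$-centered pair.

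Method (20) uses no parameters of the problem. Its iterates do not change when a linear function is added to $F$.

**Lemma 4.1** *Every iterate $(w,\tau)$ of a transfer satisfies $f_\tau(w)\le D(x,z)+1$. If $\|w-z\|_z\le r$ for all its iterates, the transfer takes $O(1+\sqrt r)$ steps. One can always take $r=O(1+D(x,z))$.*

*Proof* Since $z'\in[z,x]$, convexity gives $D(x,z')\le D(x,z)$. By (4) on $H$, we get $f_\tau(w)\le f_\tau(x)+1\le D(x,z)+1$.

Since $\|z'-z\|_z\le\frac12$, inequalities (3) give $\|g\|_z^*\le1$ and
$$\|w-z\|_z\le2\|w-z'\|_{z'}+\tfrac12. \tag{21}$$
Suppose that $k$ full steps lead to $w$. Their increments of $\tau$ sum to at most one, so (14) gives $ak^2\le\langle g,x-w\rangle\le2r$.

Finally, one of $D(w,z)$ and $D(w,z')$ is at most $D(x,z)+1$. The last claim follows from (2) and (21). □

**Theorem 4.1** *Let $F$ be $\mu$-chord-limited, and assume that*
$$R=\sup\{\|x-x_0\|_{x_0}:\ x\in Q,\ \langle c,x\rangle\le\langle c,x_0\rangle\}<\infty .$$
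*Let $0<\epsilon<\delta(x_0)$ and $L=\ln(e\,\delta(x_0)/\epsilon)$. Let $N$ be the number of Newton steps, including transfers, that method (20) needs to reach $\delta(x)\le\epsilon$.*

1. *With $\sigma=\ln(e\mu R)$,*
$$N=O\Big(\mu\sigma\sqrt{(L+\sigma^2)(L+\mu\sigma^3)}\Big). \tag{22}$$
2. *Suppose that $F$ plus some linear function is $\varkappa$-set-limited, with $\varkappa\ge\mu$. Then, with $\sigma=\ln(e\varkappa R)$,*
$$N=O\big(\sqrt\mu\,(L+\varkappa\sigma^4)\big). \tag{23}$$

*Proof* Fix a finite initial part of the run in which all residuals exceed $\epsilon$. It suffices to bound its length. The first three steps of the proof hold for either value of $\sigma$.

*Number of rounds.* By (14) and the construction, we always have $\delta(x)\le\delta(z_j)\le\delta(x_0)$. So all points lie in $Q_R$, and $R\ge1$ by (1). The points $u_j$ satisfy (10). Indeed, if $u_j=x$, the last condition in (10) is the exit test of (a). Otherwise $\|u_j-z_j\|_{z_j}=j$, and it follows from (2). By Theorem 2.1, there are at most $K=O(\mu\sigma^2)$ anchors.

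*Range of $t$.* Let $(x,t)$ be the current pair and $z$ its anchor. If $t\ge0$, then (17) with $u=x^*$ and (11) give
$$t\delta(x)\le40\mu KR+4\mu\ell+2 .$$
Also $e^\ell-1\le t\delta(x_0)\le e^Lt\delta(x)$. Therefore, for some $M\ge1$,
$$\ell=O(L+\sigma),\qquad t\delta(x)\le M,\qquad \ln M=O(\sigma+\ln L). \tag{24}$$

A transfer may return $t<0$. In this case put $r=\|x-z\|_x$. Since $\langle c,x-z\rangle\le0$, centering and (2) give
$$\frac{r^2}{1+r}\le\langle\nabla F(x)-\nabla F(z),x-z\rangle\le\beta r .$$
Hence $r\le\frac\beta{1-\beta}$ and $D(x,z)\le\beta r\le1$. By (3) and centering, $|t|\,\|c\|_x^*\le3\beta$. So, for either sign of $t$, the first greedy step of a round satisfies
$$t_+\ge\frac{\gamma-3\beta}{\|c\|_x^*}\ge\frac1{20\,\delta(x)},\qquad D(x_+,z)\ge D(x,z)-1. \tag{25}$$

*Greedy steps.* Suppose that part (a) of round $j$ makes $n_j$ steps, decreases $\ln\delta(x)$ by $L_j$, and changes $D(x,z_j)$ by $\Delta_j-1$. Then $\Delta_j\ge0$ and $\sum_jL_j\le L$. If $n_j\ge1$, apply (16) to all steps after the first. By (24) and (25),
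$$a(n_j-1)^2\le\Delta_j\big(L_j+\ln(20M)\big).$$
Since $K\ln L\le K\ln K+L$, we have $L+K\ln(20M)=O(L+\mu\sigma^3)$. By the Cauchy–Schwarz inequality,
$$\sum_jn_j\le K+O\Big(\Big[(L+\mu\sigma^3)\sum_j\Delta_j\Big]^{1/2}\Big). \tag{26}$$

*Proof of (22).* A greedy step is taken only when $\rho(x,z)\le K/2$. At that moment, $D(x,z)\le1$ if $t<0$. If $t\ge0$, then (17) with $u=x$ gives $D(x,z)\le5K+4\mu\ell+2$. The step itself obeys (15), and each transfer adds at most one to $D(x,z)$. By (24), the current pair therefore always satisfies
$$D(x,z)\le\bar D=O(\mu(L+\sigma^2)).$$
Thus $\sum_j\Delta_j\le K(1+\bar D)$. By Lemma 4.1, the transfers take $O(K\sqrt{1+\bar D})$ steps in total. Together with (26), this proves (22).

*Proof of (23).* By invariance, we may assume that $F$ satisfies (7) and that $F(x_0)=0$. Integrating (7) gives
$$F(v+\alpha(u-v))\le F(v)+\varkappa\ln\tfrac1{1-\alpha},\qquad v\in\operatorname{dom}F,\ u\in Q,\ 0\le\alpha<1. \tag{27}$$
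Taking $u=w+(w-v)/\|w-v\|_w$, which lies in $Q$ by (1), we obtain
$$F(w)\le F(v)+\varkappa\ln(1+\|w-v\|_w),\qquad v,w\in\operatorname{dom}F. \tag{28}$$
In particular, $F\ge-\varkappa\ln(1+R)$ on $Q_R$. For $0<s\le\delta(x_0)$, let $V(s)=\min\{F(v):\delta(v)=s\}$. The minimum is attained because the slice is bounded.

Let $w$ be any iterate of round $j$, possibly within the transfer. Let $z$ be any anchor. By (11) and (27), both $|F(z)|$ and $|F(\frac{w+z}2)|$ are $O(\varkappa\sigma)$.

Next, let $v$ attain $V(\delta(w))$, and put $r=\|w-v\|_w$. Modulo $c$, the gradient $\nabla F(v)$ vanishes. Also modulo $c$, the gradient $\nabla F(w)$ is within $\beta$, in the norm $\|\cdot\|_w^*$, of a convex combination $p$ of gradients at anchors. By (1), (7) and (11), $\|p\|_{x_0}^*\le K\varkappa$. So (2) gives
$$r-1\le\langle\nabla F(w),w-v\rangle\le\beta r+2K\varkappa R .$$
By (28), $0\le F(w)-V(\delta(w))=O(\varkappa\sigma)$. Writing $A(w,z)=\langle\nabla F(z),z-w\rangle\ge-\varkappa$, we conclude that
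$$D(w,z)=V(\delta(w))+A(w,z)+O(\varkappa\sigma),\qquad 2\rho(w,z)=A(w,z)+O(\varkappa\sigma). \tag{29}$$

Before a greedy step, $\rho(x,z)\le K/2$, so $A(x,z)=O(\varkappa\sigma^2)$. Since $2x-x_+\in Q$ by (1), condition (7) gives $A(x_+,z)\le2A(x,z)+\varkappa$. Hence
$$D(x,z)=V(\delta(x))+O(\varkappa\sigma^2) \tag{30}$$
holds initially and after every greedy step. Each of the at most $K$ transfers preserves $\delta(x)$ and adds at most one to $D(x,z)$. The lower bound in (30) always holds by (29). So (30) holds for the current pair throughout.

Now let $w$ be an iterate of a transfer. By Lemma 4.1, (29) and (30), one of $\rho(w,z_j)$ and $\rho(w,z_{j+1})$ is $O(\varkappa\sigma^2)$. By (5) and (21), Lemma 4.1 applies with $r=O(\varkappa\sigma^2)$. All transfers together thus take $O(\mu\sqrt\varkappa\,\sigma^3)$ steps, which is within (23).

It remains to bound $\sum_j\Delta_j$. On the segment $[x_0,x^*]$, condition (7) gives $\phi'(\frac13)\le\frac32\varkappa$. Integrating (9), we get $V(s)\le\frac32\varkappa+4\mu L$ for $\epsilon\le s\le\delta(x_0)$. By (30), the sum telescopes:
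$$\sum_j\Delta_j\le4\mu L+O(K\varkappa\sigma^2)=O\big(\mu(L+\varkappa\sigma^4)\big).$$
Substitution into (26) proves (23). □

In Example 3.1, we have $R=O(s)$. So method (20) needs $O(L+\ln^4s)$ steps, whereas the greedy method needs $\Omega(\sqrt s)$.

The boundedness assumption can be removed, and $R$ can be replaced by $\rho_0$.

**Corollary 4.1** *Let $F$ be $\mu$-chord-limited, let (6) have a solution, and let $\epsilon$ and $L$ be as in Theorem 4.1. There is a deterministic method, using only $c$, $x_0$ and the values, gradients and Hessians of $F$, whose number of Newton steps to reach $\delta(x)\le\epsilon$ is bounded both by (19) and by*
$$O\big((\mu L+\mu^{3/2}L^{1/2})\,\sigma_0^4\big),\qquad \sigma_0=\ln(e\mu(1+\rho_0)).$$

*Proof* For $i\ge1$, let $R_i=2^{2^i}$ and
$$F_i(x)=F(x)-\ln\big(R_i^2-\|x-x_0\|_{x_0}^2\big).$$
The added term is a $1$-self-concordant barrier, so $F_i$ is self-concordant and $(\mu+1)$-chord-limited. Its domain has radius at most $2R_i$ in its own local norm at $x_0$.

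Run method (20) for every $F_i$, together with the greedy method for $F$, and keep the best point found. By stage $k$, the greedy method makes $k$ steps and copy $i$ makes $\lfloor k/i^2\rfloor$ steps. The total is at most $3k$.

Let $i$ be the first index with $R_i\ge\|x^*-x_0\|_{x_0}$. The corresponding problem has optimal value $c_*$. By (5), $\ln R_i=O(\sigma_0)$, so $i^2=O(\sigma_0^{1/2})$. By (22), this copy needs $O(\sigma_0^{7/2}\mu\sqrt{L(L+\mu)})$ steps. Multiplying by $3i^2$ gives the stated bound. The greedy run gives (19). □

## 5 Lower Complexity Bound

We show that a bound $\sqrt\mu$ times logarithms is impossible on our class. The oracle reports whether a query lies in $\operatorname{dom}F$ and, if it does, returns $F$, $\nabla F$ and $\nabla^2F$ there. Queries may be arbitrary points.

**Theorem 5.1** *For every $m\ge1$ and every deterministic method, there is a problem (6) in dimension $2m+1$, with a starting point $x_0$, such that:*

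- *$F$ is the sum of an $O(m)$-self-concordant barrier and a linear function, so $\mu=O(m)$;*
- *$Q$ is bounded, $R=O(m^{3/2})$, $F$ is $O(m^2)$-set-limited, and $\kappa_0=O(m^2)$;*
- *any feasible point returned after fewer than $m$ oracle calls has residual at least $\frac12\delta(x_0)$.*

*Proof* We first build a barrier in two variables. Let $\chi$ be a smooth function that is supported in $[-\frac12,\frac12]$ and equals one near zero. Let $\zeta$ be smooth, zero on $(-\infty,\frac12]$, and one on $[1,\infty)$. For $W\ge2$, put
$$B(w,s)=-\ln(1+s)-\ln(w+s),\qquad E(w,s)=\chi(s)\,\zeta(w/W)\ln(1+s/w),$$
with $E=0$ wherever a cutoff vanishes.

Let $|h|_B$ be the local norm of $B$. On the support of $E$, we have $|h_s|+|h_w|/w=O(|h|_B)$ and $w^i|\partial_w^i\partial_s^kE|=O(1/W)$ for $i+k\le3$. Fix an absolute constant $W$ so large that the $k$th derivative of $E$ along $h$ has absolute value at most $0.1|h|_B^k$, for $k=1,2,3$. Then $\Phi=2(B+E)$ satisfies
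$$|\Phi'[h]|\le2(\sqrt2+0.1)|h|_B,\qquad \Phi''[h]^2\ge1.8|h|_B^2,\qquad |\Phi'''[h]^3|\le4.2|h|_B^3 .$$
Since $E$ is bounded, $\Phi$ is a $6$-self-concordant barrier. For $w\ge W$ and $s$ near zero,
$$\Phi(w,s)+2s=2\omega(s)-2\ln w. \tag{31}$$

Let $u_1,v_1,\dots,u_m,v_m$ be an orthonormal basis of $\mathbb R^{2m}$, and let $T=2mW$. For $x=(\tau,y)\in\mathbb R\times\mathbb R^{2m}$, define
$$F(x)=\sum_{i=1}^m\Big[\Phi(iW-\tau,\langle v_i,y\rangle)+2\langle v_i,y\rangle+2\omega(\langle u_i,y\rangle)\Big]-\ln(T^2-\tau^2)-\ln(mT^2-|y|^2).$$
We minimize $-\tau$ from $x_0=0$. The point $x^*=(T,\,T\sum_iv_i)$ is optimal, so $\delta(x_0)=T$.

The function $F$ is an $(8m+2)$-self-concordant barrier plus $2\sum_i\langle u_i+v_i,y\rangle$. This linear term varies by $O(m^2)$ on $Q$, so $F$ is $O(m^2)$-set-limited. By (31), $\nabla F(x_0)=(\sum_i\frac2{iW},0)$. Hence $\langle\nabla F(x_0),x_0-x^*\rangle<0$ and $\kappa_0=O(m^2)$. The Hessian at $x_0$ has Euclidean norm $O(1)$, so $R=O(m^{3/2})$.

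The basis is chosen during the run. Given the $k$th query $(\tau_k,y_k)$, extend the orthonormal system by $u_k,v_k$ so that
$$y_k\in\operatorname{span}\{u_1,v_1,\dots,u_{k-1},v_{k-1},u_k\}.$$
Then $y_k$ is orthogonal to $v_k$ and to all later vectors. If $\tau_k\ge kW$, the query lies outside $\operatorname{dom}F$, whatever the later choices are.

Otherwise, $iW-\tau_k>W$ for all $i>k$, so (31) applies to these terms near the query. Their $y$-dependent part is $2\sum_{i>k}[\omega(\langle u_i,y\rangle)+\omega(\langle v_i,y\rangle)]$. At $y_k$, its value and gradient vanish, and its Hessian is twice the projector onto the orthogonal complement of the vectors already chosen. Thus the answer again does not depend on the later choices.

Treat the returned point as one more query, with number $k\le m$, and complete the basis arbitrarily. Since $\langle v_k,y_k\rangle=0$, feasibility implies $\tau_k\le kW\le T/2$. □

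Thus, on problems with parameters at most $\mu$ and $\rho_0$, halving the residual requires $\Omega(\min\{\mu,\sqrt{\rho_0}\})$ oracle calls of a deterministic method. For $\mu\le\rho_0\le\mu^2$, bound (19) matches this up to a logarithmic factor. For larger $\rho_0$, the complexity of halving lies between $\Omega(\mu)$ and $\tilde O(\mu^{3/2})$, and we leave its exact order open.
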